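# Boundary Data and Optimum Overrelaxation for Mildly Non-linear Elliptic Equations on Convex Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimum overrelaxation parameter for the usual difference analogue of $\Delta u=\sigma(u)$ depends on the unknown solution, and is often replaced by the optimum for Laplace's equation. We determine how much this can cost when $\sigma(u)=e^u$ or $u^3$ and the domain is bounded and convex, in any dimension. For bounded boundary data of any size, the asymptotic rate of convergence is reduced, in the limit of fine meshes, by a factor of at most $K$, where $K=2$ for $e^u$ and $K\doteq2.675$ for $u^3$. Both constants are best possible over convex domains. They come from a sharp inequality: the first eigenvalue of the equation linearized at any solution is at most $K^2$ times that of the Laplacian. For $|u|^{p-1}u$, $p>1$, we obtain the factor $2p/(p-1)$, without sharpness. We also find the limit of the worst loss when the data grow as the mesh size $h$ decreases. For $e^u$, the bound 2 persists for data as large as a tower of exponentials of height $o(1/h)$.

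## 1. Introduction

Ortega and Rockoff [1] showed that a non-linear relaxation process has the asymptotic rate of convergence of its linearization at the solution (see also [2, Ch. 10]). They applied this result, together with Young's theory [3], to difference analogues of

$$\Delta u=\sigma(u)\quad\text{in }\Omega. \tag{1.1}$$

The optimum parameter $\omega_{opt}$ depends on the solution, but never exceeds the optimum $\omega_0$ for Laplace's equation. In their experiments with $\sigma(u)=e^u$ and $u^3$, little was lost by using $\omega_0$. The purpose of this paper is to determine how much can be lost when the boundary data are arbitrary.

If $R(\omega)$ is the asymptotic rate of convergence on a mesh of size $h$, the loss is

$$Q_h=\frac{R(\omega_{opt})}{R(\omega_0)}=\frac{\ln(\omega_{opt}-1)}{\ln(\omega_0-1)}\ge1. \tag{1.2}$$

Except in Section 5.4, $\Omega$ is a non-empty bounded open convex subset of $R^d$, $d\geq 1$, and

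$$\sigma(t)=e^t\qquad\text{or}\qquad\sigma(t)=|t|^{p-1}t,\quad p>1. \tag{1.3}$$

For a continuous $V\ge0$, let $\lambda(\Omega;V)$ be the infimum of $\int(|\nabla v|^2+Vv^2)/\int v^2$ over non-zero $v\in C_c^\infty(\Omega)$, and put $\lambda(\Omega)=\lambda(\Omega;0)$.

For data bounded by $M$, the estimate (5.24) of [1] and the maximum principle give $\limsup Q_h\le[1+\sigma'(M)/\lambda(\Omega)]^{1/2}$. For $e^u$ on the unit square with $M=50$, this is about $10^{10}$. Later work on these processes, such as [4] and [5], deals mainly with conditions for convergence.

We shall prove that every solution of (1.1) satisfies

$$\lambda(\Omega;\sigma'(u))\le K^2\lambda(\Omega), \tag{1.4}$$

and that, for data bounded independently of $h$,

$$\limsup_{h\to0}Q_h\le K. \tag{1.5}$$

Here $K=2$ for $e^u$, $K\doteq2.675$ for $u^3$, and $K=2p/(p-1)$ for the other powers. In the first two cases $K$ is best possible in every dimension.

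The interior estimates of Keller [6] and Osserman [7] yield (1.4) with some constant depending on $d$ and $\sigma$. For $e^u$ in the plane, Ahlfors' lemma [8] and the bound $1/4$ for the spectrum of the hyperbolic plane [9] yield it with 9 in place of 4. We have not found the sharp form in the literature. Our proof rests on the log-concavity of the first eigenfunction $\psi$, due to Brascamp and Lieb [10]. For $e^u$ our trial function is $\psi^2$, which Payne [11] used to bound the buckling eigenvalue by $4\lambda(\Omega)$. In that problem the constant 4 is not sharp when $d\ge2$ [12].

In Section 2 we bound all solutions of (1.1) in terms of $|\nabla\psi|/\psi$, and in Section 3 we deduce (1.4). On a fixed mesh, the difference equations have no interior bound independent of the data. In Section 4 we determine how far large data penetrate into the mesh; for other work on the approximation of large solutions see [13]. Finally, in Section 5, we obtain (1.5), treat data that grow as $h\to0$, and give an a priori parameter whose worst loss is smaller than that of $\omega_0$.

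## 2. A Bound for Solutions of the Differential Equation

Solutions of (1.1) are understood to lie in $C^2(\Omega)$, with no condition at the boundary. We use two elementary facts.

First, if $u$ is a bounded solution, $\Delta y\le\sigma(y)$ in $\Omega$, and $y\to\infty$ at $\partial\Omega$, then $u\le y$. Otherwise $u-y$ would have a positive interior maximum, at which $\Delta(u-y)>0$.

Second, place the origin in $\Omega$ and, for $s>0$, define

$$u_s(\xi)=u(\xi/s)-2\ln s\qquad\text{or}\qquad u_s(\xi)=s^{-2/(p-1)}u(\xi/s) \tag{2.1}$$

in the two cases of (1.3). Then $u_s$ solves (1.1) in $s\Omega$, and $\sigma'(u_s(\xi))=s^{-2}\sigma'(u(\xi/s))$. In particular, (1.4) is invariant under dilation.

Let $\psi>0$ be the first Dirichlet eigenfunction of $\Omega$. It is smooth in $\Omega$, belongs to $H^1_0(\Omega)$, and tends to zero at $\partial\Omega$. By [10, Theorem 6.1], $w=-\ln\psi$ is convex.

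**Lemma 1:** Suppose $\lambda(\Omega)=1$, and put

$$q=\nabla w,\qquad S=1+|q|^2,\qquad B=S^{-1}\nabla^2w,\qquad \ell=\ln S.$$

Then $B$ is positive semi-definite with trace 1, $\ell\to\infty$ at $\partial\Omega$, and

$$\nabla\ell=2Bq,\qquad|\nabla\ell|^2\le4(S-1),\qquad\Delta\ell\le2S. \tag{2.2}$$

**Proof:** The equation $\Delta\psi=-\psi$ reads $\Delta w=S$, which gives the statement about $B$. For fixed $\xi_0\in\Omega$, convexity gives $|q(\xi)|\ge[w(\xi)-w(\xi_0)]/\operatorname{diam}\Omega$. Hence $\ell\to\infty$ at $\partial\Omega$.

Since $\nabla S=2SBq$, the first two relations in (2.2) follow. Moreover

$$\Delta S=2S^2\operatorname{tr}B^2+2q\cdot\nabla\Delta w=2S^2\operatorname{tr}B^2+4S\,q\cdot Bq,$$

and therefore

$$\Delta\ell=2S\operatorname{tr}B^2+4\,q\cdot(B-B^2)q.$$

The eigenvalues $\beta_i$ of $B$ are non-negative with sum 1, so

$$2\beta_i(1-\beta_i)\le2\sum_{j<k}\beta_j\beta_k=1-\operatorname{tr}B^2.$$

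Thus $4q\cdot(B-B^2)q\le2S(1-\operatorname{tr}B^2)$, and the proof is complete.

On the interval $|\theta|<\pi/2$ we have $S=\sec^2\theta$, and equality holds throughout (2.2). The lemma will therefore allow us to transfer one-dimensional solutions to $\Omega$.

Put $a=2$ for $e^u$ and $a=2p/(p-1)$ for the powers. Define $W$ on $[0,1]$ to be zero, except that for $p=3$

$$W(z)=-2+48\sum_{n=1}^\infty\frac{n\,[1-T_n(1-2z)]}{e^{2\pi n}-1}, \tag{2.3}$$

where $T_n$ is the Chebyshev polynomial. The term $n=1$ contributes $96z/(e^{2\pi}-1)\doteq0.1796z$. By the bounds $|T_n'|\le n^2$ and $|T_n''|\le n^2(n^2-1)/3$, the remaining terms contribute less than $0.003$ to $|W'|$ and less than $0.006$ to $|W''|$. Hence, for $p=3$,

$$W(0)=-2,\qquad0.17\le W'\le0.19,\qquad|W''|\le0.01. \tag{2.4}$$

In all cases we set

$$V(z)=a(a-1)z^{-1}+W(z),\qquad0<z\le1.$$

**Lemma 2:** There is a smooth, non-decreasing, convex and unbounded function $\Phi$ on $[0,\infty)$, positive in the power case, such that

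$$4(e^t-1)\Phi''(t)+2e^t\Phi'(t)\le\sigma(\Phi(t)),\qquad\sigma'(\Phi(t))=V(e^{-t}). \tag{2.5}$$

For $e^u$ and $u^3$ equality holds, that is, $U(\theta)=\Phi(\ln\sec^2\theta)$ solves $U''=\sigma(U)$ for $|\theta|<\pi/2$.

**Proof:** For $e^u$ take $\Phi=t+\ln2$. For $p\ne3$ take $\Phi=[2\nu(2\nu+1)e^t]^\nu$, where $\nu=1/(p-1)$. In both cases (2.5) follows by substitution.

For $p=3$, let $\wp$ be the Weierstrass function with periods $\pi$ and $i\pi$. It satisfies $\wp'^2=4\wp^3-g_2\wp$ and, for $0<\delta<\pi$, has the expansion [14, §23.8]

$$\wp(\delta)=\frac1{\sin^2\delta}-\frac13+16\sum_{n=1}^\infty\frac{n\sin^2n\delta}{e^{2\pi n}-1}.$$

The even positive function $U(\theta)=[2\wp(\theta+\pi/2)]^{1/2}$ satisfies $U'^2=(U^4-g_2)/2$, and hence $U''=U^3$. The expansion shows that $3U^2=V(\cos^2\theta)$. Thus $\Phi(t)=[V(e^{-t})/3]^{1/2}$ is smooth and unbounded, and satisfies (2.5) with equality.

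For $0<\theta<\pi/2$ we have $\Phi'=U'/(2\tan\theta)>0$. The function $U''\tan\theta-U'\sec^2\theta$ vanishes at $\theta=0$, and its derivative is

$$[V(\cos^2\theta)-2\sec^2\theta]\,U'\tan\theta,$$

which is positive by (2.4). Hence $U'/\tan\theta$ increases, and $\Phi$ is convex.

**Theorem 1:** Suppose $\lambda(\Omega)=1$. Then every solution of (1.1) satisfies

$$u\le\Phi(\ell),\qquad\sigma'(u)\le V(1/S). \tag{2.6}$$

In particular, on any bounded convex $\Omega$, every solution of $\Delta u=e^u$ satisfies

$$e^u\le2\left(\lambda(\Omega)+\frac{|\nabla\psi|^2}{\psi^2}\right). \tag{2.7}$$

**Proof:** By Lemmas 1 and 2,

$$\Delta\Phi(\ell)=\Phi''(\ell)|\nabla\ell|^2+\Phi'(\ell)\Delta\ell\le\sigma(\Phi(\ell)),$$

and $\Phi(\ell)\to\infty$ at $\partial\Omega$. For $s>1$ the solution $u_s$ is bounded on $\Omega$, so $u_s\le\Phi(\ell)$. Let $s\to1$. In the power case the same bound holds for $-u$. The second part of (2.6) now follows from (2.5), and (2.7) follows by dilation.

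**Corollary:** There is a solution $u^*$ of (1.1), non-negative in the power case, which tends to infinity at $\partial\Omega$. Every solution satisfies $\sigma'(u)\le\sigma'(u^*)$.

**Proof:** This is the classical construction of [6]. The solutions with constant boundary values $M>0$ increase with $M$ and are locally bounded by Theorem 1. By interior elliptic estimates their limit $u^*$ is a solution, and it tends to infinity at $\partial\Omega$. The comparison in the last proof then applies with $u^*$ in place of $\Phi(\ell)$.

We may therefore define

$$\Lambda(\Omega)\equiv\lambda(\Omega;\sigma'(u^*))=\max_u\lambda(\Omega;\sigma'(u)), \tag{2.8}$$

where the maximum is over all solutions of (1.1).

## 3. Application to the Linearized Operator

We first consider the one-dimensional eigenvalue problem, which defines $K$.

**Lemma 3:** There are a number $K>0$ and a smooth positive function $f$ on $[0,1]$ such that $(zf')'\le0$ and $\chi(\theta)=\cos^a\theta\,f(\cos^2\theta)$ satisfies

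$$-\chi''+V(\cos^2\theta)\chi=K^2\chi,\qquad|\theta|<\pi/2. \tag{3.1}$$

Here $K=a$, except that $7.155<K^2<7.158$ when $p=3$.

**Proof:** If $W=0$, take $f=1$. Let $p=3$. Writing $\chi=\cos^3\theta\,y(\theta)$ and $\kappa=K^2-9$, we transform (3.1) into

$$-y''+6\tan\theta\,y'+W(\cos^2\theta)y=\kappa y.$$

This is the eigenvalue equation of $-\Delta+W(\cos^2\theta)$ on the unit sphere of $R^8$, for functions of the latitude $\theta$. Let $\kappa$ be the least eigenvalue on the sphere. Its eigenfunction is smooth, positive and unique up to a factor. It is therefore an even function of $\theta$ alone, and so has the form $f(\cos^2\theta)$ with $f$ smooth on $[0,1]$. Normalize $\max f=1$.

Put $E=W-\kappa$. Since $\kappa$ lies between the extreme values of $W$, (2.4) gives $|E|\le0.19$. The equation for $f$ is

$$4z(1-z)f''+(14-16z)f'=Ef,$$

and two differentiations give

$$4z(1-z)f'''+(18-24z)f''-(16+E)f'=W'f, \tag{3.2}$$

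$$4z(1-z)f''''+(22-32z)f'''-(40+E)f''=W''f+2W'f'. \tag{3.3}$$

The sum of the first two terms of (3.2) is non-positive at a maximum of $f'$ and non-negative at a minimum. This holds also at the end points, since $18-24z$ is positive at 0 and negative at 1. Hence

$$-0.013<-\frac{0.19}{15.81}\le f'\le-\frac{0.17}{16.19}\min f.$$

It follows that $f\ge0.98$, and then that $f'<-0.01$. The same argument applied to (3.3) gives

$$|f''|\le\frac{0.01+2(0.19)(0.013)}{39.81}<0.001.$$

Therefore $(zf')'=f'+zf''<0$.

The means of $z$ and $4z(1-z)$ over the sphere are $7/8$ and $7/20$. By (2.3), the mean $\overline W$ of $W$ thus lies between $-1.8427$ and $-1.8425$. A constant trial function gives $\kappa\le\overline W$. Integration of the eigenvalue equation over the sphere gives $\kappa=\int Wf/\int f$, so that

$$|\kappa-\overline W|=\frac{\left|\int(W-\overline W)(f-0.99)\right|}{\int f}\le\frac{(0.19)(0.01)}{0.98}<0.002.$$

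The bounds on $K^2$ follow.

**Theorem 2:** For every bounded convex $\Omega$ and each $\sigma$ in (1.3),

$$\Lambda(\Omega)\le K^2\lambda(\Omega). \tag{3.4}$$

For $e^u$ and $u^3$, and for every $d$, the supremum of $\Lambda(\Omega)/\lambda(\Omega)$ over such domains equals $K^2$.

**Proof:** We may assume $\lambda(\Omega)=1$. Define smooth functions on $[0,1]$ by

$$b=-2zf'/f,\qquad r=a-b,\qquad m=2zb'.$$

By Lemma 3,

$$m-b^2=-4z(zf')'/f\ge0. \tag{3.5}$$

With $z=\cos^2\theta$ we have $-\chi'/\chi=r\tan\theta$ and $dr/d\theta=m\tan\theta$. Hence (3.1) gives the identity

$$(m-r^2)(z^{-1}-1)+rz^{-1}=K^2-V(z),\qquad0<z\le1. \tag{3.6}$$

Now evaluate $f,b,r,m$ and $V$ at $z=1/S(\xi)$, and define on $\Omega$

$$v=\psi^af,\qquad X=v^2rq.$$

Since $\nabla z=-2zBq$, we have $\nabla v=v(-aq+bBq)$ and $\nabla r=mBq$. Also $\operatorname{div}q=S$. Therefore

$$\frac{|\nabla v|^2+\operatorname{div}X}{v^2}=(a^2-2ar)|q|^2+(m-2b^2)\,q\cdot Bq+b^2|Bq|^2+rS.$$

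By Lemma 1, $|Bq|^2\le q\cdot Bq\le|q|^2$. Using (3.5), we see that the right side is at most

$$(a^2-2ar+m-b^2)|q|^2+rS=(m-r^2)(S-1)+rS.$$

Thus, by (3.6),

$$|\nabla v|^2+(V-K^2)v^2\le-\operatorname{div}X. \tag{3.7}$$

Let $\zeta=\zeta_0(\psi/\varepsilon)$, where $\zeta_0$ is smooth, vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$. Then $\zeta v\in C_c^\infty(\Omega)$. With constants independent of $\varepsilon$, we have $|\nabla\zeta|\le C|q|$, $|\nabla v|\le Cv|q|$ and $|X|\le Cv^2|q|$. Multiplying (3.7) by $\zeta^2$ and integrating by parts, we obtain

$$\int\left[|\nabla(\zeta v)|^2+(V-K^2)(\zeta v)^2\right]\le C'\int_{\psi\le2\varepsilon}\psi^{2a}|q|^2\le C'(2\varepsilon)^{2a-2}\int|\nabla\psi|^2.$$

As $\varepsilon\to0$ the right side tends to zero, while $\int(\zeta v)^2\to\int v^2>0$. Hence $\lambda(\Omega;V(1/S))\le K^2$, and (3.4) follows from Theorem 1.

For the last assertion, let $\Omega=(-\pi/2,\pi/2)\times(-L,L)^{d-1}$. The function $U(\xi_1)$ of Lemma 2 solves (1.1). For $y\in C_c^\infty(-\pi/2,\pi/2)$, (3.1) gives

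$$\int\left[y'^2+(\sigma'(U)-K^2)y^2\right]=\int\chi^2\,[(y/\chi)']^2\ge0.$$

Applying this on each line parallel to the $\xi_1$-axis, we find $\Lambda(\Omega)\ge K^2$. Since $\lambda(\Omega)\to1$ as $L\to\infty$, the proof is complete.

## 4. The Difference Equations

Let $\Omega_h=\Omega\cap h\mathbb Z^d$. For a finite set $G$ of grid points, let $\partial G$ consist of the grid points outside $G$ having one of their $2d$ neighbors in $G$. We consider

$$\Delta_hx(\xi)\equiv h^{-2}\sum_{\eta\sim\xi}[x(\eta)-x(\xi)]=\sigma(x(\xi)),\quad\xi\in\Omega_h;\qquad x=g\ \text{ on }\partial\Omega_h, \tag{4.1}$$

where the sum is over the neighbors of $\xi$. This system has a unique solution. The usual comparison principle holds: if $\Delta_hx\ge\sigma(x)$ and $\Delta_hy\le\sigma(y)$ on $G$, and $x\le y$ on $\partial G$, then $x\le y$ on $G$.

Let $P$ be the adjacency matrix of $\Omega_h$, and assume that $h\le1$ is so small that $P\ne0$. Put $Z=2dI+h^2\operatorname{diag}\sigma'(x)$. The Jacobian matrix of (4.1) is $-h^{-2}(Z-P)$, and the Jacobi matrices of the non-linear and linear problems have spectral radii

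$$\mu=\rho(Z^{-1}P),\qquad\mu_0=\rho(P/2d),\qquad0<\mu\le\mu_0<1.$$

Define $\Lambda_h$ and $\lambda_h$ by

$$\mu^{-1}=1+h^2\Lambda_h/2d,\qquad\mu_0^{-1}=1+h^2\lambda_h/2d. \tag{4.2}$$

By Rayleigh's principle,

$$\Lambda_h=\min_{v^TPv>0}\frac{v^T(-\Delta_h+\sigma'(x))v}{v^TPv/2d}, \tag{4.3}$$

where $v$ vanishes outside $\Omega_h$.

We also need Barta's lower bound: if $y>0$ on $\Omega_h\cup\partial\Omega_h$, then

$$\Lambda_h\ge\min_{\Omega_h}\left[\sigma'(x)-\Delta_hy/y\right]. \tag{4.4}$$

Indeed, since $v^TPv\le2d\,v^Tv$, the number $\Lambda_h$ is at least the least eigenvalue of $-\Delta_h+\sigma'(x)$. That eigenvalue has a non-negative eigenvector. Pairing it with $y$ gives (4.4), because replacing the boundary values of $y$ by zero only increases $-\Delta_hy$.

By comparison and (4.3), among all data with $|g|\le M$ the number $\Lambda_h$ is greatest for $g\equiv M$. We denote this value by $\Lambda_h(M)$; it is non-decreasing in $M$.

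**Definition 1:** Let $t_0=2$ and $t_{j+1}=\sigma(t_j)$. The *height* $N(M)$ of $M$ is the least $j\ge 0$ with $M\le t_j$. The *depth* of a grid point is the least number of steps between neighbors needed to reach a grid point outside $\Omega$. For $c\ge0$, let

$$\Omega^c=\{\xi\mid\xi\pm ce_i\in\Omega,\ i=1,\dots,d\},$$

where the $e_i$ are the coordinate vectors, and let $\Omega^\infty$ be empty.

For $e^u$, $t_j$ is a tower of $j$ exponentials. For the powers, $N(M)\sim\ln\ln M/\ln p$. The sets $\Omega^c$ are open and convex, and decrease as $c$ increases. By convexity, a grid point has depth greater than the integer $l\ge 0$ if and only if it lies in $\Omega^{lh}$.

**Lemma 4:** Let $x$ solve (4.1) with $g\equiv M>2$, and let $N=N(M)$.

(a) There is a $j_0$, independent of $h$ and $M$, such that for $j_0\le j\le N-1$ we have $x\ge t_j/2$ at all points of $\Omega_h\cup\partial\Omega_h$ of depth at most $N-1-j$.

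(b) For each $\delta>0$ there is a constant $C$, independent of $h$ and $M$, with the following property. If $h<\delta/4$ and all grid points within distance $\delta$ of the grid point $\xi_0$ have depth at least $N$, then $x(\xi_0)\le C$.

**Proof:** Comparison with $M$, and with $(|\xi|^2-C')/2d$ for a large $C'$, gives $-C_0\le x\le M$, where $C_0\ge0$ depends only on $\Omega$. In the power case also $x\ge0$.

(a) As $t\to\infty$, the ratio $\sigma(t/2)/\sigma(t)$ has a limit less than $1/2$, and $t/\sigma(t)\to0$. Hence there is a $j_0$ such that

$$dt_j+\sigma(t_j/2)<\tfrac12\sigma(t_j)-2dC_0,\qquad j\ge j_0. \tag{4.5}$$

The assertion holds for $j=N-1$, since $M>t_{N-1}$. Suppose it holds for $j+1$, where $j\ge j_0$. A point $\xi$ of depth $N-1-j$ has a neighbor of depth $N-2-j$, so

$$2dx(\xi)+h^2\sigma(x(\xi))=\sum_{\eta\sim\xi}x(\eta)\ge\tfrac12\sigma(t_j)-2dC_0.$$

By (4.5), $x(\xi)\ge t_j/2$. Since $t_{j+1}>t_j$, this completes the induction.

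(b) Put $y=x+2\ln h$ or $y=h^{2/(p-1)}x$ in the two cases. Then $y\le t_N$ and

$$2dy(\xi)+\sigma(y(\xi))=\sum_{\eta\sim\xi}y(\eta),\qquad\xi\in\Omega_h.$$

Choose $A\ge1$ so that $\sigma(At)\ge2dA\sigma(t)$ for all $t\ge2$. If $y\le At_{j+1}$ at all neighbors of $\xi$, the last equation gives $y(\xi)\le At_j$. By induction,

$$y\le2A\quad\text{at all points of depth at least }N. \tag{4.6}$$

Let $\varphi=\delta^2-|\xi-\xi_0|^2$, and let $G$ consist of the grid points where $\varphi>4\delta h$. Then $\xi_0\in G$. Where $\varphi>0$, define $Y=\ln(L/\varphi^2)$ or $Y=(L/\varphi^2)^{1/(p-1)}$ in the two cases. Differentiation gives $|\partial_i^2Y|\le C_1L^{-1}\sigma(Y)$, with $C_1$ depending only on $\delta$ and $\sigma$.

Along the segment from $\xi\in G$ to a neighbor, $\varphi$ changes by at most $3\delta h$, and so stays between $\varphi(\xi)/4$ and $2\varphi(\xi)$. Hence $\Delta_hY\le C_2L^{-1}\sigma(Y)$ on $G$, with $C_2$ depending only on $\delta$, $\sigma$ and $d$. On $\partial G$ we have $0<\varphi\le4\delta h$, so (4.6) gives $x\le Y$ there once $L/(16\delta^2)$ is large enough.

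We may thus fix $L\ge C_2$, independently of $h$ and $M$, so that the comparison principle applies on $G$. It gives $x(\xi_0)\le Y(\xi_0)$, which proves (b).

Thus the data saturate about $N(M)$ layers of the mesh. The next result shows that in the limit these layers are simply removed from the domain. We put $\Lambda(\emptyset)=\infty$.

**Theorem 3:** Suppose that, along a sequence $h\to0$, we have $M_h\to\infty$ and $hN(M_h)\to c\in[0,\infty]$. Then

$$\Lambda_h(M_h)\to\Lambda(\Omega^c),\qquad\lambda_h\to\lambda(\Omega). \tag{4.7}$$

**Proof:** Write $N=N(M_h)$, and let $x$ be the solution with $g\equiv M_h$. Assume first that $D=\Omega^c$ is not empty. Take all dilations about a point of $D$, which we denote by 0 and which need not be a grid point. We claim that

$$s\overline D\subset\Omega^{c'}\subset s'D\qquad(0<s<1<s') \tag{4.8}$$

for all $c'\ge0$ sufficiently near $c$. The first inclusion follows by compactness. For the second, choose $c''>c$ with $0\in\Omega^{c''}$. By convexity, $\Omega^{c'}/s'\subset\Omega^{\tilde c}$, where $\tilde c=c'/s'+(1-1/s')c''$. When $c'$ is near $c$ we have $\tilde c>c$, and (4.8) follows.

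Let $u$ be the solution in $D$ given by the Corollary to Theorem 1. By (2.1),

$$\lambda(sD;\sigma'(u_s))=s^{-2}\Lambda(D). \tag{4.9}$$

On compact subsets of $sD$, $\Delta_hu_s\to\sigma(u_s)$ uniformly. Hence, for fixed $\varepsilon>0$ and small $h$, the functions $u_s+\varepsilon$ and $u_s-\varepsilon$ are a supersolution and a subsolution of the difference equation on any such subset.

For the upper estimate, fix $s<1$. By (4.8) and Lemma 4(b), there is a $C$ such that $x\le C$ on $s\overline D$ for all small $h$. Apply the comparison principle on the grid points of the compact set $\{\xi\in sD\mid u_s(\xi)\le C\}$. At the other grid points of $sD$ we already have $x<u_s$. Thus $x\le u_s+\varepsilon$ on $sD$ for small $h$. Inserting any non-zero $v\in C_c^\infty(sD)$ in (4.3), we find

$$\limsup\Lambda_h(M_h)\le\frac{\int[|\nabla v|^2+\sigma'(u_s+\varepsilon)v^2]}{\int v^2}.$$

Let $\varepsilon\to0$, take the infimum over $v$, and let $s\to1$. By (4.9), $\limsup\Lambda_h(M_h)\le\Lambda(D)$.

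For the lower estimate, fix $1<s_1<s_2<s$. Let $j$ be the integer part of $\min(h^{-1/2},N-1)$, and put $l=N-1-j$. Then $j\to\infty$ and $lh\to c$. Let $G$ be the set of grid points of depth greater than $l$. By (4.8), $G\subset s_1D$ and $\partial G\subset s_2D$ for small $h$. By Lemma 4(a),

$$x\ge t_j/2\to\infty\quad\text{on }\partial G\text{ and on }\Omega_h\setminus G. \tag{4.10}$$

Since $u_s$ is bounded on $s_2D$, comparison gives $x\ge u_s-\varepsilon$ on $G$ for each $\varepsilon>0$ and small $h$. Consequently $\sigma'(x)\ge\sigma'(u_s)-o(1)$ uniformly on $G$.

Let $y>0$ be the first Dirichlet eigenfunction of $-\Delta+\sigma'(u_s)$ in $s_2D$. It is of class $C^2$ there, because the potential is Hölder continuous. By (4.9), its eigenvalue is at least $s^{-2}\Lambda(D)$. Modify $y$ outside a neighborhood of $s_1\overline D$ so that it is positive and of class $C^2$ on $R^d$. Then

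$$\sigma'(x)-\Delta_hy/y\ge s^{-2}\Lambda(D)-o(1)\quad\text{on }G.$$

On $\Omega_h\setminus G$ the left side tends to infinity, by (4.10). Applying (4.4) and letting $s\to1$, we obtain $\liminf\Lambda_h(M_h)\ge\Lambda(D)$.

The limit of $\lambda_h$ follows from (4.3) and (4.4) with $\sigma'$ replaced by zero, using $v\in C_c^\infty(\Omega)$ and the first eigenfunction of $s\Omega$, $s>1$.

Finally, suppose $\Omega^c$ is empty, and let $c_0\le c$ be the supremum of those $c'$ for which $\Omega^{c'}$ is not empty. If $0<c'<c_0$, then $M_h\ge t_{\lfloor c'/h\rfloor}$ for small $h$. The case already proved gives

$$\liminf\Lambda_h(M_h)\ge\Lambda(\Omega^{c'})\ge\lambda(\Omega^{c'}).$$

The intersection of these sets $\Omega^{c'}$ is convex. It contains no ball, since the center of such a ball would lie in some $\Omega^{c''}$ with $c''>c_0$. Hence their volumes tend to zero as $c'\to c_0$, and $\lambda(\Omega^{c'})\to\infty$ by the Faber–Krahn inequality. This completes the proof.

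## 5. Applications

We now order the grid points consistently, for example lexicographically. We apply to (4.1) either the extrapolated non-linear Gauss-Seidel process or the extrapolated Gauss-Seidel-Newton process of [1]. For both, $R(\omega)$ is minus the logarithm of the spectral radius of the SOR matrix of $Z-P$. This is [1, Theorem 4 and §5.3]; for powers that are not of class $C^3$, see [2, §§10.1, 10.3].

Write

$$\mu^{-1}=\cosh\tau,\qquad\mu_0^{-1}=\cosh\tau_0,\qquad\omega=1+e^{-2\alpha},$$

with $\tau\ge\tau_0>0$ and $\alpha>0$. Young's formulas [1, (5.18)–(5.20)] become $\omega_{opt}=1+e^{-2\tau}$, $\omega_0=1+e^{-2\tau_0}$ and

$$R(\omega)=\begin{cases}2\alpha,&\alpha\le\tau,\\[2pt]2\alpha-2\operatorname{arcosh}(\cosh\alpha/\cosh\tau),&\alpha\ge\tau.\end{cases} \tag{5.1}$$

In particular $Q_h=\tau/\tau_0$, as stated in (1.2). Let $Q_h(M)$ be the greatest value of $Q_h$ over all data with $|g|\le M$. It is attained for $g\equiv M$.

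**Theorem 4:** Let $\Omega$ be bounded and convex, let $\sigma$ be as in (1.3), and let $h\to0$.

(a) If $M_h\to\infty$ and $hN(M_h)\to c\in[0,\infty]$, then

$$Q_h(M_h)\to[\Lambda(\Omega^c)/\lambda(\Omega)]^{1/2}. \tag{5.2}$$

(b) If $hN(M_h)\to0$, and in particular if $M_h$ is bounded, then $\limsup Q_h(M_h)\le K$.

(c) For $e^u$ and $u^3$, given $d$ and $K'<K$, there are a rectangular box in $R^d$ and a constant $M$ such that $Q_h>K'$ for $g\equiv M$ and all sufficiently small $h$.

**Proof:** By (4.2), $\sinh(\tau/2)=\frac h2(\Lambda_h/d)^{1/2}$, and similarly for $\tau_0$. Hence (a) follows from Theorem 3.

In (b) we may replace $M_h$ by $\max(M_h,1/h)$, since $hN(1/h)\to0$. The assertion then follows from (a), with $c=0$, and Theorem 2.

For (c), take a box with $\Lambda(\Omega)/\lambda(\Omega)$ so near $K^2$ that its square root exceeds $K'$, as in the proof of Theorem 2. If no $M$ had the stated property, there would be $h_n\to0$ with $h_nN(n)\to0$ and $Q_{h_n}(n)\le K'$. This contradicts (a).

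For $\Delta u=e^u$, under the condition of (b), we therefore have

$$(\omega_0-1)^{2+o(1)}\le\omega_{opt}-1\le\omega_0-1$$

uniformly in the data, and the exponent 2 cannot be lowered over the class of convex domains. The height $1/h$ is the true scale at which larger data begin to change the worst loss. On the unit cube, $\Omega^c$ is a cube of side $1-2c$. The limit in (5.2) is thus $(1-2c)^{-1}$ times its value at $c=0$ when $c<1/2$, and is infinite when $c\ge1/2$.

**5.2** Since $\omega_{opt}$ is confined to a known interval, we can choose a parameter inside that interval without reference to the data.

**Corollary:** Let $|g|\le M_h$ with $hN(M_h)\to0$, and take

$$\omega=1+(\omega_0-1)^\gamma,\qquad\gamma=K/\sqrt{2K-1}.$$

Then

$$\limsup_{h\to0}R(\omega_{opt})/R(\omega)\le\sqrt{2K-1}. \tag{5.3}$$

For $e^u$ and $u^3$, no other fixed $\gamma>0$ gives this bound for all bounded convex domains and bounded data.

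**Proof:** Pass to a subsequence along which $Q_h\to Q\in[1,K]$. Since $\alpha=\gamma\tau_0\to0$, (5.1) shows that the ratio in (5.3) tends to

$$Q/\gamma\quad(Q\ge\gamma),\qquad\left(\gamma+\sqrt{\gamma^2-Q^2}\right)/Q\quad(Q\le\gamma).$$

The first expression is greatest at $Q=K$ and the second at $Q=1$. For the stated $\gamma$, both of these values equal $\sqrt{2K-1}$.

A smaller $\gamma$ increases the first value, and a larger $\gamma$ increases the second. Values of $Q$ near $K$ occur by Theorem 4(c). For $u^3$, the data $g=0$ give $Q=1$. For $e^u$, the data $g\equiv-M$ give $\sigma'(x)\le e^{-M}$, and hence, by (4.3), values of $Q$ near 1 when $M$ is large. This completes the proof.

For $e^u$ the exponent is $\gamma=2/\sqrt3$ and the limiting loss is at most $\sqrt3$. For $u^3$ the corresponding numbers are approximately $1.28$ and $2.09$.

**5.3** In [1], on the unit square with $h=.05$ and $\omega_0\doteq1.729$, the computed optima were $1.705$ for $e^u$ and $1.701$ for $u^3$. These correspond to $Q_h\doteq1.11$ and $1.13$. The boundary values in those problems did not exceed 3. Theorem 4 shows that no other bounded data could raise the limits of these ratios, as $h\to0$, above 2 and about $2.675$ respectively.

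**5.4** Neither the convexity of $\Omega$ nor a restriction on $\sigma$ can simply be dropped from (1.4).

For the first, let $\varrho(\xi)|d\xi|$ be the complete conformal metric of curvature $-1$ on $R^2\setminus\mathbb Z^2$. Its density is periodic and tends to infinity at the punctures, so $\varrho\ge\varrho_0>0$. The function $u=\ln[2n^2\varrho(n\xi)^2]$ solves $\Delta u=e^u$ outside $n^{-1}\mathbb Z^2$. Remove from the unit square closed discs about these points. Since points have capacity zero, the discs can be taken so small that $\lambda(\Omega)\le3\pi^2$. But $\lambda(\Omega;e^u)\ge2n^2\varrho_0^2$, so the ratio is unbounded.

For the second, let $\sigma(t)=t\ln(1+t^2)$, which violates the Keller–Osserman condition. The solution of $U''=\sigma(U)$ with $U(0)=M>0$ and $U'(0)=0$ exists on the whole line and satisfies $\sigma'(U)\ge\ln(1+M^2)$. Hence on no domain is $\lambda(\Omega;\sigma'(u))$ bounded over all solutions.

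For powers $p\ne3$ we have not determined the best constant in (1.4).
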